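# Rooted Minors and Linear-Time Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix graphs $M_1$ and $M_2$ with distinguished non-loop edges $f_1$ and $f_2$ such that $M_1\backslash f_1$ and $M_2/f_2$ are planar. This paper shows that the maximum-flow problem, directed or undirected and with real capacities, can be solved in deterministic linear time if the network has neither graph as a minor in which the return edge becomes the distinguished edge. A theorem of D. K. Wagner is the case $M_1=M_2=K_{3,3}$. A minor-closed class of instances that is not covered contains either all planar instances or all planar boundary-to-boundary instances. The proof rests on a linear-time decomposition into pieces of bounded genus.

*Key words:* Maximum flow, Rooted minor, Planar graphs, Linear time

## 1. Introduction

An instance of the maximum-flow problem is written $(G,e,u)$. Here $G$ is a graph with $n$ nodes and $m$ edges, and the *return edge* $e=st$ joins the source to the sink and carries no flow. Every other edge $f$ has a reference orientation and nonnegative real capacities $u_f^+$ and $u_f^-$, and its flow must satisfy $-u_f^-\le x_f\le u_f^+$. This covers both directed and undirected networks. Arithmetic operations and comparisons on reals have unit cost.

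A *rooted graph* is a graph with a distinguished non-loop edge. A rooted graph $(M,f)$ is a *rooted minor* of $(G,e)$ if $M$ is a minor of $G$ in which $e$ becomes $f$.

If $G$, including $e$, is planar, then Hassin's reduction [11] and the shortest-path algorithm of Henzinger, Klein, Rao, and Subramanian [12] give a maximum flow in linear time. Wagner [28] obtained linear time for all instances with no rooted $K_{3,3}$ minor. Linear time is also known for bounded treewidth [10], and when $G\backslash e$ is a plane graph in which $s$ and $t$ are a bounded number of faces apart [2].

Other algorithms allow $s$ and $t$ to lie anywhere, but take more than linear time. For planar $G\backslash e$, there are bounds of $O(n\log n)$ in the directed case [3] and $O(n\log\log n)$ in the undirected case [16]. The bound $O(n\log n)$ extends to drawings with a bounded number of crossings [13] and, given a decomposition, to graphs excluding a one-crossing minor [5]. For general graphs with polynomially bounded integer capacities, almost-linear time [6] has recently been improved to near-linear expected time [29].

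The main result of this paper, Theorem 5, replaces $K_{3,3}$ in Wagner's theorem by any fixed pair of rooted graphs $(M_1,f_1)$ and $(M_2,f_2)$ for which $M_1\backslash f_1$ and $M_2/f_2$ are planar. Instances having neither as a rooted minor are solved in $O(n+m)$ time. The hidden constant depends on the pair and is very large.

A class closed under rooted minors falls outside this result only if it contains every $(G,e)$ with $G\backslash e$ planar, or every $(G,e)$ with $G/e$ planar. The first family is the general planar maximum-flow problem. The second contains the *boundary-to-boundary* problem, in which any number of sources and sinks lie on one face of a plane graph; it can be solved in $O(n\log n)$ time [1, 19]. No linear-time algorithm for real capacities appears to be known for either family.

Several earlier ideas are used. Summarizing a subnetwork by the flows at its terminals is due to Hagerup et al. [10], and three-terminal replacements appear in [5, 28]. Cutting a drawing open along a curve between two terminals goes back to Itai and Shiloach [15]. The closest structural results are those of Morelle, Protopapas, Thilikos, and Wiederrecht [21], who exclude a graph of the first kind, and Thilikos and Wiederrecht [26], who eliminate a vortex by collecting disjoint crosses along it. Section 2 adapts the latter idea. The crosses here may share nodes, which avoids the apex nodes left in [26].

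Section 2 proves the structure theorem, and Section 3 turns it into a linear-time decomposition algorithm. Section 4 solves a flow problem on the resulting pieces. Section 5 contains the maximum-flow algorithm, and Section 6 gives some consequences.

## 2. Graph decomposition

Standard terminology on minors, walls, tangles, and surfaces is assumed. *Genus* means Euler genus. Adding an edge or identifying two nodes increases it by at most two. For a node set $A$, the set of nodes outside $A$ with a neighbor in $A$ is denoted by $N(A)$.

A *separation* is a pair $(X,Y)$ of node sets that cover the graph and have no edge between $X-Y$ and $Y-X$. Its *order* is $|X\cap Y|$. A node set $\beta$ is *$k$-unbreakable* if every separation of order less than $k$ has a side with fewer than $k$ nodes of $\beta$. A connected simple graph is *almost 4-connected* if deleting at most three nodes always leaves a component that misses at most one of the remaining nodes.

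For $h\ge3$, the *tube* $T_h$ is the Cartesian product of a cycle on $2h$ nodes and a path on $h$ nodes. It has $h$ *rings* and $2h$ *columns*. Two graphs are obtained by adding nodes $p$ and $q$ and a root edge $pq$. In both, $p$ is adjacent to the odd nodes of the first ring. In $J_h$, the node $q$ is adjacent to the even nodes of the last ring. In $D_h$, it is adjacent to the even nodes of the first ring.

Both graphs are triangle-free and have minimum degree at least three. The graphs $J_h\backslash pq$, $D_h/pq$, and $D_h\backslash p$ are planar.

Most of this section is devoted to the following result.

THEOREM 1. *For every $h\ge 3$ there are integers $k$ and $r$ with the following property. Let $H$ be almost 4-connected with no $D_h$ minor, and let $\beta$ be a $k$-unbreakable set of at least $3k$ nodes. Then there is a node set $A$ such that $|N(A)|\le r$, $|A\cap\beta|\le r$, and $H\backslash A$ has genus at most $r$.*

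The proof is assembled at the end of the section. The first two lemmas explain the role of $J_h$ and $D_h$.

LEMMA 1. *Let $(M,f)$ be a rooted graph, and let $h$ be sufficiently large. If $M\backslash f$ is planar, then $(M,f)$ is a rooted minor of $J_h$. If $M/f$ is planar, then $(M,f)$ is a rooted minor of $D_h$, even after the ring edges between two consecutive columns are deleted.*

*Proof.* In the first case, draw $M\backslash f$ on the sphere and remove small discs around the two ends of $f$. In the second, draw $M/f$ and remove a small disc around the contracted node. What remains is a drawing in an annulus or a disc, with severed edges ending on the boundary. As in the usual proof that planar graphs are minors of grids, a sufficiently fine grid contains a model of this drawing. The severed edges can be made to end at distinct boundary nodes of any prescribed parities, and are then attached to $p$ or $q$. □

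LEMMA 2. *For every $h$ there is an $h'$ with the following property. If a 2-connected graph $G$ has a $J_{h'}$ minor (respectively, a $D_{h'}$ minor), then, for every edge $e$, the rooted graph $J_h$ (respectively, $D_h$) is a rooted minor of $(G,e)$.*

*Proof.* Let $M$ be a 2-connected minor of $G$. Then $G$ has a 2-connected minor $G'$ containing $e$ such that $M$ is $G'$, $G'\backslash e$, or $G'/e$. This is an argument of Brylawski and Seymour; see [22, Section 4.3]. Indeed, suppose that deleting or contracting an edge other than $e$, on the way to $M$, destroys 2-connectivity. Then $M$ is a minor of one block of the result, and the opposite operation gives a 2-connected graph having that block as a minor.

For the first assertion, form $M$ from three copies of $J_h\backslash pq$ by joining the node $q$ of each to the node $p$ of the next, cyclically. By Lemma 1, $M$ is a minor of $J_{h'}$ for large $h'$. In $G'$, some copy is untouched by $e$. A cycle through $e$ and an edge of this copy contains a $pq$-path through $e$ outside the copy. Contracting that path onto $e$ gives $J_h$.

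For the second assertion, let $M$ consist of three copies of $D_{2h}$ that share $p$, $q$, and $pq$. Since $M/pq$ is planar, $M$ is a minor of $D_{h'}$ for large $h'$. The preceding argument applies unless $e$ arises by splitting $p$ or $q$. So suppose that $p$ is split into the ends $p_1$ and $p_2$ of $e$.

By symmetry, in two of the three tubes at least half of the edges to $p$ go to $p_1$. A path from $p_2$ to $q$ in $G'\backslash p_1$ meets at most one tube, so it misses one of these two. Contract the path. In the missed tube, keep $h$ columns adjacent to $p_1$ and the column following each. This gives $D_h$ rooted at $e$. □

Two known theorems are needed. The first is the local structure theorem for graphs excluding an apex graph. It is due to Dvořák and Thomas [8]; the formulation for walls follows Gorsky, Protopapas, and Wiederrecht [9, Theorem 1.2].

THEOREM 2. *Let $M$ be a graph that becomes planar when one node is deleted. There is an $\alpha$ such that, for every $w$, the following holds for all sufficiently large $w_0$. Let $H$ have no $M$ minor, and let $W_0$ be a $w_0$-wall in $H$. After deletion of at most $\alpha$ nodes, called apices, $H$ is the edge-disjoint union of a graph $H_0$ drawn in a surface $\Sigma$ of genus at most $\alpha$, at most $\alpha$ vortices, and some flaps, such that:*

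*(a) The vortices and flaps are disjoint outside $H_0$. Each is assigned a closed disc that meets the drawing only on its boundary, exactly in the nodes it shares with $H_0$. These discs have disjoint interiors.*

*(b) A flap shares at most three nodes with $H_0$.*

*(c) If a vortex shares the nodes $w_1,\dots,w_l$ with $H_0$, in cyclic order, then it has a path decomposition $X_1,\dots,X_l$ of adhesion at most $\alpha$ with $w_i\in X_i$.*

*(d) Every neighbor of an apex is an apex or a vortex node outside $H_0$.*

*(e) Some $w$-subwall of $W_0$ avoids the vortices, and no flap contains half of its degree-three nodes.*

The second is the two-paths theorem; see Robertson and Seymour [24].

THEOREM 3. *Let $c_1,c_2,c_3,c_4$ be distinct nodes of a graph $K$ that has no two disjoint paths joining $c_1$ to $c_3$ and $c_2$ to $c_4$. Then $K$ is a union of edge-disjoint subgraphs, called cells, each having at most three attachments. (An attachment is a node that is some $c_i$ or lies in another cell.) The cells can be assigned subdiscs of a disc so that each has its attachments on its boundary, the subdiscs meet only in attachments, and $c_1,c_2,c_3,c_4$ lie in this order on the outer boundary.*

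Fix $h$, and take $\alpha$ from Theorem 2 for $M=D_h$. Apply Lemma 1 to $D_h$ with its root edge doubled. This gives a number $\rho\ge4$ such that $D_h$ is a minor of the following *fringed grid*: a grid with $\rho-3$ rows and $\rho$ columns, together with two nodes that are adjacent alternately to the nodes of its first row. In the rest of this section, *bounded* means bounded in terms of $\alpha$ and $\rho$.

In Lemmas 3–5, $H$ is almost 4-connected, has no $D_h$ minor, and is described by (a)–(d) with no flaps and at least one vortex. Assign each vortex edge to one bag $X_i$ containing its ends. Assign each edge at an apex to a bag containing its non-apex end, or to any bag if it has none. The resulting subgraphs, still denoted $X_i$, are called *slices*.

Form $\Gamma$ from $H_0$ by placing a *hub* in each vortex disc and joining it to $w_1,\dots,w_l$. Define *levels* by breadth-first search on node-face incidences. Hubs have level 0. The level of a face is one more than the least level of its nodes, and the level of a node other than a hub is the least level of its faces. Thus, the nodes of a face of level $j$ have level $j-1$ or $j$, and every $w_i$ has level 1.

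Draw the search forest in $\Sigma$, representing each face by a point inside it, so that the forest meets $\Gamma$ only in nodes. Let $\pi(v)$ be the forest path from $v$ to a hub.

Assume also that $H_0$ contains a wall $W$ all of whose nodes have level greater than $\rho$. Let $\Phi$ be the set of faces reachable from the faces incident with $W$ by crossing edges while staying at levels greater than $\rho$. An edge with exactly one side in $\Phi$ is a *rim edge*. Its ends have level $\rho$.

Consider the drawing formed by the hubs, the rim edges, and the paths $\pi(v)$ for the ends $v$ of rim edges. One of its faces, $\Delta$, is formed from the faces in $\Phi$ and contains $W$. Its other faces are called *sectors*. Every rim edge has $\Delta$ on one side and a sector on the other. A sector is *regular* if it is an open disc, has exactly one rim edge, and contains no edge from a hub to its first neighbor $w_1$.

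LEMMA 3. *The number of irregular sectors and the total number of their rim edges are bounded. A regular sector with rim edge $uv$ is enclosed by $uv$ and the forest path from $u$ to $v$. For $2\le j\le\rho$, the level-$j$ nodes of $\pi(u)$ and $\pi(v)$ are equal or are joined, in the closure of this sector, by a path whose nodes all have level $j$.*

*Proof.* Let $n(S)$ be the number of rim edges of a sector $S$. A forest does not separate $\Sigma$, so $n(S)\ge1\ge\chi(S)$, where $\chi$ is the Euler characteristic. If there are $b$ hubs, then Euler's formula gives
$$\sum_S\bigl(n(S)-\chi(S)\bigr)=b+\chi(\Delta)-\chi(\Sigma)\le2\alpha .$$
A term vanishes exactly when $S$ is a disc with one rim edge. At most $b$ further sectors are irregular because of an edge to $w_1$. This proves the first assertion.

The boundary of a regular sector consists of $uv$ and a walk around one tree between consecutive leaves. This walk is a path unless it turns around at the hub, in which case the sector would contain the edge to $w_1$.

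For $j=\rho$, use the edge $uv$. For $j<\rho$, consider the edges that separate a face of level $j$ from a face of level $j+1$. Their ends have level $j$, and every node meets an even number of them. At its level-$j$ node, $\pi(u)$ passes from a face of level $j+1$ to one of level $j$, so an odd number of these edges leave on each side. The same holds for $\pi(v)$. If the two nodes are distinct, they are therefore the only nodes of odd degree in the subgraph formed by such edges inside the sector. Hence, a path of that subgraph joins them. □

Walk around each tree, starting from the edge to $w_1$. This orders its leaves, with a sector between any two consecutive ones. A regular sector occurs once, and an irregular sector $S$ occurs at most $n(S)$ times. A *run* is a maximal sequence of consecutive regular sectors. By Lemma 3, the number of runs is bounded.

An *interval* $I$ is a sequence of consecutive sectors in a run. Their closures form a disc. Its boundary consists of a *top path* of rim edges, say from $u$ to $v$, and two *sides*, which follow $\pi(u)$ and $\pi(v)$ until they meet.

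Let $H_I$ consist of the part of $H_0$ in this disc and the slices $X_i$ for which the edge from the hub to $w_i$ lies in the disc. Let $Y_I$ consist of the nodes of $H_I$ that lie on a side, are apices, or belong both to a slice of $H_I$ and to a slice outside it. Then $|Y_I|$ is bounded, and only nodes of $Y_I$ and of the top path meet edges outside $H_I$. For an irregular sector $S$, define $H_S$ and $Y_S$ in the same way, using its whole boundary in place of the sides. Again $|Y_S|$ is bounded.

In a run, the leaves whose forest paths contain a given node are consecutive. The paths of Lemma 3 therefore concatenate into disjoint paths $R_2,\dots,R_\rho$, called *rows*. For an interval whose top path has ends $u$ and $v$, let $l_j$ and $r_j$ be the level-$j$ nodes of $\pi(u)$ and $\pi(v)$.

If $l_2=r_2$, then the disc does not reach the hub, and $H_I$ has no slices. If $l_2\ne r_2$, then the rows cross the disc in order, with $R_\rho$ on top, and all slices attach strictly below $R_2$. In this case, let $K_I$ be the part of $H_I$ on or below $R_3$, including the slices, and make two definitions:

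- A *rung* is a path from $R_2$ to $R_\rho$ in $H_I\backslash Y_I$.
- A *swap* is a pair of disjoint paths in $K_I$, a path $P$ from $l_2$ to $r_3$ and a path $Q$ from $l_3$ to $r_2$.

An interval with $l_2=r_2$ has neither.

LEMMA 4. *There is a bounded number $\mu$ such that no run contains $2\mu$ successive disjoint intervals having, alternately, a rung and a swap.*

*Proof.* Suppose that there is such a sequence with $\mu$ large. Two of its swap intervals are separated by a rung interval. So their graphs $H_I$ meet only in their sets $Y_I$, and not on any row.

By the sunflower lemma and the pigeonhole principle, one can choose $\rho+1$ swap intervals with the following properties. Their sets $Y_I$ pairwise intersect in the same set $Z$. The sets $V(P)\cap Z$ and $V(Q)\cap Z$ do not depend on the interval. At least two rung intervals lie between any two chosen intervals.

A rung contains, for each $j$, a path from $R_j$ to $R_{j+1}$ that runs strictly between these rows. Contract the parts of $R_4,\dots,R_\rho$ within a rung interval. The result is a grid column, attached to the part of $R_3$ in that interval. It therefore suffices to find two disjoint connected subgraphs, on or below $R_3$, that alternately contain the part of $R_3$ in $\rho$ rung intervals. Then $H$ has the fringed grid as a minor, a contradiction.

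First, suppose that the chosen swaps avoid $Z$. Then they are pairwise disjoint. Run two paths along $R_2$ and $R_3$, exchanging them at each chosen swap. These paths are as required.

Otherwise, after reversing left and right if necessary, all the paths $P$ contain a common node $z\in Z$. The first subgraph contains, for each chosen swap but the last, the part of $P$ from $z$ to $r_3$, continued along $R_3$ through the next rung interval.

The second subgraph contains all the paths $Q$. From the end $r_2$ of each but the last, it continues along $R_2$ through the second following rung interval, where it climbs to $R_3$ along the rung. It also contains $R_3$ from the start of that interval to the node $l_3$ of the next chosen swap. These two subgraphs are connected and disjoint, and they alternate on $R_3$. □

LEMMA 5. *Let $I$ be an interval that has no rung or has no swap. There is a set $A_I\subseteq V(H_I)$, avoiding $Y_I$ and the top path, for which $|N(A_I)|$ is bounded and the following holds. After deletion of a bounded number of edges, $H_I\backslash A_I$ can be drawn in a disc with the top path along the boundary.*

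*Proof.* If $l_2=r_2$, take $A_I=\emptyset$. So assume that $l_2\ne r_2$.

Suppose that there is no rung. Let $A_I$ be the union of the components of $H_I\backslash Y_I$ that have a node on or below $R_2$. Then $A_I$ avoids the top path, and $N(A_I)\subseteq Y_I$. All remaining slice edges have both ends in $Y_I$. Delete them, and use the given drawing.

Now suppose that there is no swap. Apply Theorem 3 to $K=K_I$ and the nodes $l_2,l_3,r_3,r_2$. Let $U$ be the node set of the component of $K\backslash V(R_2)$ that contains $l_3$. It contains the part of $R_3$ in $I$ and lies strictly above $R_2$.

Call each component of a cell minus its attachments a *lump*. A lump has at most three neighbors in $K$. There are three kinds.

1. *The lump meets $R_3$.* It then has two neighbors on $R_3$. It avoids $R_2$, since otherwise it would have two more. Hence, it lies in $U$.
2. *The lump avoids $R_3$ and meets $Y_I$.* There are at most $|Y_I|$ such lumps. Let $L$ be their union.
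3. *The lump avoids $R_3$ and $Y_I$.* It then has the same neighbors in $H$ as in $K$. The attachments of a cell separate all its lumps of this kind from $W$. By almost 4-connectivity, these lumps contain at most one node per cell.

Put $A_I=L-Y_I$. Then $N(A_I)\subseteq Y_I\cup N_K(L)$, which has bounded size. Also, $H_I\backslash A_I$ has only a bounded number of edges not in $H_I\backslash L$. It remains to draw $H_I\backslash L$.

Form $K^*$ from $K$ by deleting each lump of the first two kinds and joining its neighbors pairwise. Every cell now has at most one node besides its attachments, so it can be drawn in its subdisc. Thus, $K^*$ is drawn in a disc.

Shortcutting $R_2$ at the deleted lumps gives a path $R^*$ from $l_2$ to $r_2$ that visits the surviving nodes of $R_2$ in order. Shortcutting paths in $U$ shows that the surviving part $U^*$ of $U$ is connected. Every surviving node of $N_K(U)$ has a neighbor in $U^*$, because a deleted lump that meets $U$ has a neighbor in $U$ on a path to $l_3$.

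The set $U^*$ lies on one side of $R^*$. When $U^*$ is contracted, its neighbors therefore occur around it in their order along $R^*$. Delete the contracted node. This draws $K\backslash(U\cup L)$ in a disc, with $N_K(U)-L$ on the boundary in the order of $R_2$.

The other edges of $H_I\backslash L$ meet $U$ or lie above $R_3$. They are already drawn between $R_2$ and $R_\rho$, and they meet $K\backslash(U\cup L)$ only in $N_K(U)$. Gluing the two drawings completes the proof. □

*Proof of Theorem 1.* Let $c$ be a bound for the numbers $|N(A_I)|$ in Lemma 5 and for $|Y_S|$ over all sectors $S$. It does not depend on the size of any wall, or on $k$.

Orient each separation of order less than $k$ toward the side with at least $k$ nodes of $\beta$. Since $|\beta|\ge3k$, this defines a tangle. For any prescribed $w_0$ and sufficiently large $k$, there is a $w_0$-wall $W_0$ whose tangle is a restriction of this one [17, Lemma 14.6].

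Apply Theorem 2 to $W_0$. By (b), (d), (e), and almost 4-connectivity, a flap has at most one node outside $H_0$. Draw each flap in its disc and add it to $H_0$. The subwall in (e) now lies in $H_0$. If there is no vortex, then there is no apex, and $A=\emptyset$ suffices. So assume that there is a vortex.

A sufficiently large wall in a surface of bounded genus has a large subwall drawn in a disc bounded by its outer cycle [27]. Among $\alpha+1$ disjoint subwalls of the latter, one surrounds no hub. Removing $\rho+1$ concentric cycles from that one leaves only nodes of level greater than $\rho$. Thus, for large $w$, there is a $(c+1)$-subwall $W$ as assumed before Lemma 3.

Suppose that a set $A'$ avoids $W$ and $|N(A')|\le c$. Some horizontal path of $W$ avoids $N(A')$, and it meets a vertical path of $W_0$ that also avoids $N(A')$. So the tangle points away from $A'$, and $|A'\cap\beta|<k$.

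Scan each run from left to right, alternately removing the shortest initial interval with a rung and the shortest initial interval with a swap, for as long as possible. By Lemma 4, fewer than $2\mu$ intervals are removed. Detach the last sector of each. The set of all sectors is now partitioned into a bounded number of single sectors, including the irregular ones, and a bounded number of intervals to which Lemma 5 applies.

For each single sector $S$, put $A_S=V(H_S)-Y_S$. Let $A$ be the union of all the sets $A_S$ and $A_I$. Then $|N(A)|$ is bounded, and $|A\cap\beta|$ is at most a bounded multiple of $k$.

Finally, keep the drawing in the closure of $\Delta$, and attach each disc from Lemma 5 along its top path. The graph $H\backslash A$ is obtained from this drawing by identifying copies of a bounded number of nodes and adding a bounded number of edges. Hence, its genus is bounded. □

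## 3. A decomposition algorithm

From now on, $h$ is fixed and *bounded* means bounded in terms of $h$. For an edge set $F$, the *terminals* $\partial F$ are the nodes incident both with $F$ and with an edge outside $F$. A *partition tree* of $F$ is a rooted binary tree of edge sets, with root $F$, in which each non-leaf set is the disjoint union of its two children. Its *width* is the largest number of terminals of any of these sets.

The algorithm below builds a partition tree whose leaves have bounded genus. It does not compute the structure in Theorem 2. Instead, it uses the following consequence of a theorem of Korhonen [18, Theorem 1.2].

THEOREM 4. *For fixed $k$, one can compute in linear time a tree decomposition of adhesion less than $k$ in which every bag is $i$-unbreakable for all $i\le k$.*

For a vertex $y$ of a rooted decomposition tree, let $\beta(y)$ be its bag. Let $\sigma(y)$ be the intersection of $\beta(y)$ with the parent's bag, which is empty at the root. Let $V_y$ be the union of the bags at or below $y$, minus $\sigma(y)$, and let $E_y$ be the set of edges with an end in $V_y$. The *own edges* of $y$ are the edges of $E_y$ that lie in $E_z$ for no child $z$. Their ends lie in $\beta(y)$.

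A decomposition of $H$ is *tidy* if two conditions hold. Every component of $H[V_y]$ has neighborhood exactly $\sigma(y)$, and the children of a vertex with $|\beta(y)|\ge k$ have distinct sets $\sigma$. Call $y$ *planar* if $H[E_y]$ is planar. Take $k$ from Theorem 1.

```
algorithm partition;
begin
  compute the decomposition of Theorem 4 and make it tidy;
  determine which tree vertices are planar;
  if the root is planar then return the single leaf E(H);
  for each nonplanar y, from the bottom up, do
    if |β(y)| < 3k
      then make a leaf of the own edges of y, and
           a leaf E_z for each planar child z
      else make one leaf of the own edges of y together
           with the sets E_z of all planar children z;
    join these leaves and the trees of the nonplanar
      children, one at a time, into a tree for E_y;
end;
```

PROPOSITION 1. *Let $H$ be almost 4-connected with no $D_h$ minor. Algorithm Partition runs in linear time. It returns a partition tree of $E(H)$ of bounded width whose leaves induce graphs of bounded genus.*

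*Proof.* To make the decomposition tidy, process it from the bottom up. Each vertex $y$ passes the components of $H[V_y]$ to its parent in at most $2^k$ *bundles*, one for each neighborhood that occurs.

At $y$, merge incoming bundles with equal neighborhoods by radix sorting. Find the components $C$ of $H[V_y]$ that meet $\beta(y)$ by searching $\beta(y)-\sigma(y)$, treating the neighborhood of each bundle as a clique. For each such $C$, create a tree vertex with bag $(C\cap\beta(y))\cup N(C)$. Give it one child for each incoming bundle contained in $C$. That child has the bundle's neighborhood as its bag, and has as children the vertices already created for the bundle's components. Pass the new components and the unused bundles upward.

This takes linear time and produces a tidy decomposition. Every new bag lies in an old one, and so is $k$-unbreakable.

To find the planar vertices, consider graphs with fewer than $k$ labeled boundary nodes. Call two of them equivalent if gluing the same graph to both, along the boundary, always gives the same answer for planarity. Planarity is definable in monadic second-order logic, so there are finitely many equivalence classes [7]. Fix a representative of each class and a test graph distinguishing each pair of classes. The class of $H[E_y]$ is then found by replacing its children by their representatives and running a bounded number of linear-time planarity tests. The total time is linear.

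It remains to bound the width and the genus. If $|\beta(y)|<3k$, all sets formed at $y$ have their terminals in $\beta(y)$, and each new leaf is planar or has bounded size. So suppose that $|\beta(y)|\ge3k$, and apply Theorem 1 to $\beta(y)$.

Call a child $z$ *exceptional* if $V_z$ meets $N(A)$ or $\sigma(z)\subseteq A\cup N(A)$. The sets $V_z$ are disjoint and the sets $\sigma(z)$ are distinct, so at most $r+2^{2r}$ children are exceptional. Let $z$ be any other child. A component of $H[V_z]$ that met $A$ would lie in $A$, forcing $\sigma(z)\subseteq A\cup N(A)$. Thus, $V_z$ avoids $A\cup N(A)$, and $H[E_z]$ is a subgraph of $H\backslash A$.

At most $4r^2$ own edges of $y$ meet $A$. The leaf made at $y$ therefore arises from a subgraph of $H\backslash A$ by adding a bounded number of edges and a bounded number of planar graphs, each attached at fewer than $k$ nodes. Its genus is bounded.

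Finally, suppose that many nonexceptional children are nonplanar. By the sunflower lemma, many of their sets $\sigma(z)$ pairwise intersect in one set $R$. If $|R|\ge3$, then $H\backslash A$ has a $K_{3,j}$ minor with $j$ large. If $|R|\le2$, then it has many edge-disjoint nonplanar subgraphs that are disjoint outside $R$. Either outcome forces large genus; see [25, Sections 1 and 2].

So $y$ has a bounded number of nonplanar children. The terminals of every set formed at $y$ lie in $\sigma(y)$ or in $\sigma(z)$ for such a child $z$. □

## 4. The Boundary-Flow Problem

Let $G$ be a connected simple network and let $F\subsetneq E(G)$. A *flow on $F$* obeys the capacities on $F$ and is conserved outside $\partial F$. Its *supply* is the vector $b\in\mathbb R^{\partial F}$ of net outflows. Two terminals are in the same *class* if they are connected in $G\backslash F$.

Let $P(F)$ be the set of supplies that sum to zero on every class. For $S\subseteq\partial F$, let $g(S)=\max\{b(S):b\in P(F)\}$. By the Max-Flow-Min-Cut Theorem, the supplies are characterized by $b(\partial F)=0$ and upper bounds on the sums $b(S)$. It follows that
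$$P(F)=\{b:\ b(\partial F)=0,\ \ b(S)\le g(S)\text{ for all }S\subseteq\partial F\}.$$

The *Boundary-Flow Problem* has as input $G[F]$, its terminals, and their classes. To *solve $F$* means first to compute $g$, and later, when one vector $b\in P(F)$ is presented, to compute a flow with supply $b$. Running times include both phases.

All linear programs below have bounded size and coefficient matrices from a fixed finite list. Each is solved in constant time by Fourier–Motzkin elimination.

LEMMA 6. *Given a partition tree of $F$ of bounded width, solving $F$ reduces in linear time to solving its leaves.*

*Proof.* An upward pass determines which terminals of each set are connected inside that set. A downward pass then determines the classes of every set.

Let $F'$ have children $F_1$ and $F_2$, and extend all vectors by zeros. Then $b\in P(F')$ if and only if $b$ is supported on $\partial F'$, sums to zero on its classes, and equals $b_1+b_2$ with $b_i\in P(F_i)$. Sufficiency is clear. For necessity, a flow on $F'$ with supply in $P(F')$ extends to a circulation of $G$ if capacities outside $F'$ are ignored. Its restriction to $F_i$ therefore sums to zero on the classes of $F_i$.

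Thus, linear programs of bounded size compute the functions $g$ from the bottom up, and distribute a requested supply from the top down. □

In particular, $G[F]$ may be assumed connected when $|\partial F|$ is bounded, because each of its components contains a terminal.

To *split* a node $v$, distribute its edges in $F$ between two *halves* $v'$ and $v''$, leave its other edges at $v'$, and add an edge $v'v''$ outside $F$. The old polytope $P(F)$ is the image of the new one under addition of the coordinates of $v'$ and $v''$. So a bounded number of nodes may be split before $F$ is solved.

Put $\tau=h+2$. A *jump* of $F$ is a model of $T_\tau$ in $G[F]\backslash\partial F$, together with a path of $G$ that joins its first and last rings and has no inner node in the model. Contracting these two rings gives a $J_h$ minor. Hence, if $G$ has no $J_h$ minor, every $F$ is *jump-free*. Passing to a subset of $F$ and splitting nodes both preserve this property, since the model must avoid the terminals.

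The next lemma is standard; a proof is included for completeness.

LEMMA 7. *Let a graph in an annulus have disjoint noncontractible cycles $C_1,\dots,C_\tau$, in this order, where $C_1$ and $C_\tau$ are the boundary circles. If $2\tau$ disjoint paths join $C_1$ to $C_\tau$, then the graph has a model of $T_\tau$ whose first and last rings contain $C_1$ and $C_\tau$.*

*Proof.* Take a counterexample with the fewest edges and no isolated nodes, and let the paths meet the boundary only at their ends. By deletion and contraction, every node lies on both a cycle and a path, and every edge lies on exactly one of the two. No path edge has both ends on one cycle, since that cycle could be rerouted along it.

Suppose that some path is not monotone. Then it has a subpath $xvy$ with $v\in C_{i+1}$ and $x,y\in C_i$. Choose one with $i$ least, and note that $i\ge2$. This subpath and an arc of $C_i$ enclose a disc. An inner node of that arc would have both path neighbors on $C_{i-1}$, contrary to the choice of $i$. So the arc is a single edge. Rerouting the path along it saves two edges, a contradiction.

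Thus, all paths are monotone, and the graph is $T_\tau$. □

A *grouping* of $F$ is a partition of $\partial F$ into groups with the following property: the graph $\Gamma$ obtained from $G[F]$ by adding, for each group, a hub adjacent to its members embeds in the projective plane. Planar graphs are included. An embedding can be found in linear time [20].

LEMMA 8. *Suppose that $G[F]$ is connected, $|\partial F|$ is bounded, and a grouping is given in which every class lies within one group. Then $F$ can be solved in linear time.*

*Proof.* Leave the hub edges uncapacitated. Flows with supply in $P(F)$ correspond to feasible circulations of $\Gamma$ whose values on the hub edges sum to zero over each class.

First, let $\Gamma$ be planar. As in [11], its circulations are the differences of potentials $\phi$ on its faces. The capacities say that $\phi(y')-\phi(y)$ is at most the length of each dual arc from $y$ to $y'$, where the lengths are the capacities and the duals of hub edges are omitted.

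Let $Y$ be the bounded set of faces incident with hub edges. Compute the dual distances $d(y,\cdot)$ for $y\in Y$ in linear time [12]. A potential on $Y$ extends feasibly if and only if
$$\phi(y')-\phi(y)\le d(y,y')\qquad(y,y'\in Y).$$
When this holds, $\phi(w)=\min_{y\in Y}(\phi(y)+d(y,w))$ is an extension. The supply is a linear function of the potentials on $Y$. So both phases reduce to linear programs of bounded size.

Otherwise, embed $\Gamma$ in the projective plane and lift it, with its capacities, to the double cover, which is a connected plane graph. Every feasible circulation of $\Gamma$ lifts. Conversely, averaging a feasible circulation of the cover over the two copies of each edge gives one of $\Gamma$. Apply the planar argument to the cover, with the supply defined by these averages. □

LEMMA 9. *If $F$ is jump-free, $|\partial F|$ is bounded, and a grouping is given, then $F$ can be solved in linear time.*

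*Proof.* The proof is by induction on the number $\ell$ of groups, for all bounds on $|\partial F|$ at once. Assume that $G[F]$ is connected. By Lemma 8, it may also be assumed that two distinct hubs $z$ and $z'$ are adjacent to terminals $a$ and $a'$, respectively, of one class.

Embed $\Gamma$ cellularly in the sphere or the projective plane. Define levels as in Section 2, but starting from $z$ alone. Let $\pi$ be the search path from $z$ to $z'$. It meets $\Gamma$ in nodes $z=v_0,v_1,\dots,v_d=z'$, where $v_j$ has level $j$.

Fix a dual path from a face at $z$ to a face at $z'$. For $1\le j<d$, the edges between faces of levels $j$ and $j+1$ form an even subgraph, which this path crosses an odd number of times. Decompose the subgraph into cycles, and choose a cycle $C_j$ that is crossed an odd number of times.

The cycles $C_j$ are disjoint, so at most one is one-sided. Every other $C_j$ separates $z$ from $z'$ in the surface, and hence contains $v_j$. These cycles are nested in the order of their indices.

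Divide the cycles into *windows* of $\tau+2$ consecutive ones, ignoring any remainder. If all cycles of a window are two-sided, its *region* is the closed part of the surface between the first and the last. Such a window is *good* if its region contains no hub or terminal, and its first and last cycles can be separated by fewer than $2\tau$ nodes of the region lying on neither.

*Claim: At most $|\partial F|+\ell+2$ windows are not good.*

*Proof of Claim:* The regions are disjoint, and at most one contains a crosscap. So it suffices to show that a window is good if its region is an annulus without hubs or terminals. Otherwise, Menger's Theorem gives $2\tau$ disjoint paths across the annulus of its middle $\tau$ cycles, and Lemma 7 gives a model of $T_\tau$ there.

Since $G[F]$ is connected, it has paths from $a$ to one boundary of this annulus and from $a'$ to the other, each otherwise avoiding the annulus. A path from $a$ to $a'$ in $G\backslash F$ meets $G[F]$ only in terminals. Together these give a jump, a contradiction. *End of Claim.*

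In the good windows, choose minimum separating sets $S_1,\dots,S_p$, in order. Each requires at most $2\tau$ augmenting-path searches in its own region, so the total time is linear.

Let $Z_i$ and $Z_i'$ be the node sets of the components of $\Gamma\backslash S_i$ containing $z$ and $z'$. The set $Z_i$ contains the first cycle of its window and everything on the side of $z$. The symmetric statement holds for $Z_i'$. By minimality, each node of $S_i$ has neighbors in both sets. Put $Z_0=Z'_{p+1}=\emptyset$ and $Z_{p+1}=V(\Gamma)$.

For $0\le i\le p$, let $F_i$ consist of the edges of $F$ with an end in $Z_{i+1}$ and no end in $Z_i$. As $Z_i\subseteq Z_{i+1}$, one search finds all these sets. Set $S_0=S_{p+1}=\emptyset$. The terminals of $F_i$, and those of $F_0\cup\dots\cup F_i$, lie in $\partial F\cup S_i\cup S_{i+1}$. By Lemma 6, it suffices to solve each $F_i$.

By the Claim, $G[F_i]$ contains a bounded number of the nodes $v_j$. Split each of them according to the two sides of $\pi$. It remains to give the split set a grouping with at most $\ell-1$ groups.

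To this end, split all of $v_1,\dots,v_{d-1}$ in $\Gamma$. Along the slit, draw a new path from $z$ to $z'$ whose $j$th inner node is adjacent to both halves of $v_j$. The result is drawn in the same surface. Let $X$ consist of the new path, the nodes of $Z_i\cup Z'_{i+1}$, and the hubs on $\pi$, taking both halves of any such node that was split. Then $X$ is connected and is disjoint from the split graph $G[F_i]$.

Put into one group all terminals that are halves, lie in $S_i\cup S_{i+1}$, or have their old hub on $\pi$. Each has a neighbor in $X$, so contracting $X$ gives a hub for this group.

Every other terminal keeps its old hub. That hub is outside $X$, because a hub in $Z_i\cup Z'_{i+1}$ has all its neighbors there. At most $\ell-2$ old hubs are used, and the induction hypothesis applies. □

PROPOSITION 2. *If $F$ is jump-free, $|\partial F|$ is bounded, and $G[F]$ has bounded genus, then $F$ can be solved in linear time.*

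*Proof.* Use induction on the genus, again for all bounds on $|\partial F|$. Assume that $G[F]$ is connected, and find an embedding of minimum genus with Mohar's linear-time algorithm [20]. If the genus is at most one, apply Lemma 9 with each terminal in a group of its own.

Otherwise, $J_\tau$ embeds in the surface, because it embeds in both the torus and the Klein bottle. Robertson and Seymour [23] proved that a graph of sufficiently large face-width in a fixed surface other than the sphere has, as a minor, any given graph embeddable in that surface. A $J_\tau$ minor of $G[F]\backslash\partial F$ would give a jump. Deleting a node lowers the face-width by at most one, so the face-width of $G[F]$ is bounded.

Under this condition, the algorithm of Cabello, Colin de Verdière, and Lazarus [4] finds in linear time a noncontractible simple closed curve that meets the drawing only in a bounded number of nodes. Split these nodes along the curve. Every component of the resulting graph has smaller genus, and the induction hypothesis applies. □

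## 5. A Maximum-Flow Algorithm

The main result can now be proved.

THEOREM 5. *Fix rooted graphs $(M_1,f_1)$ and $(M_2,f_2)$ such that $M_1\backslash f_1$ and $M_2/f_2$ are planar. There is a deterministic $O(n+m)$-time algorithm that computes a maximum flow for every instance $(G,e,u)$, directed or undirected, in which $(G,e)$ has neither $(M_1,f_1)$ nor $(M_2,f_2)$ as a rooted minor. No embedding or decomposition is required as input.*

*Proof.* It suffices to solve $E(G)-\{e\}$ in the sense of Section 4. Its polytope is the interval of feasible flow values, and a maximum flow is obtained by requesting the largest one. Three reductions are made.

(I) *Removing the root*

Only the block of $G$ containing $e$ is relevant, and the case in which $e$ is a bridge is trivial. So assume that $G$ is 2-connected. By Lemmas 1 and 2, there is an $h$, depending only on the two excluded rooted graphs, such that $G$ has no $J_h$ minor and no $D_h$ minor.

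(II) *Separations of order two*

This step follows Wagner [28]. Compute the triconnected components of $G$ in linear time [14], and root their tree at the component containing $e$. Each component is a minor of $G$ and is a bond, a cycle, or a simple 3-connected graph. Their total size is linear.

From the bottom up, solve each component minus its parent edge, which at the root is $e$. Use the resulting interval as the capacities of the matching virtual edge in the parent. From the top down, request in each component the flow value assigned to that virtual edge. Bonds and cycles are immediate. Thus, $G$ may be assumed simple and 3-connected, with at least five nodes.

(III) *Separations of order three*

Apply Theorem 4 with $k=4$, and contract tree edges until no bag is contained in an adjacent bag. By 3-connectivity, every adhesion set is now a triple, every bag has at least four nodes, and every component left by deleting such a triple is adjacent to all three of its nodes. Root the tree at a bag containing both ends of $e$.

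For a tree vertex $y$, form the *torso* from $G[\beta(y)]$ by completing the triple of each tree edge at $y$ to a triangle. Form $H_y$ from the torso by adding, for each distinct triple, a *center* adjacent to its three nodes. The graphs $H_y$ have linear total size.

*Claim: $H_y$ is almost 4-connected and has no $J_h$ or $D_h$ minor.*

*Proof of Claim:* A set $S$ of at most three nodes that separates two nodes in the torso also separates them in $G$. This would contradict the $(|S|+1)$-unbreakability of $\beta(y)$. Hence, when at most three nodes of $H_y$ are deleted, the remaining bag nodes stay connected. A center is cut off only if its triple is the deleted set. So $H_y$ is almost 4-connected.

For each triple, contract a component of $G$ on its far side. This shows that $H_y$ without the added triangle edges is a minor of $G$. Now suppose that $H_y$ has a model of $M\in\{J_h,D_h\}$. It is enough to remove the triangle edges from this model.

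The neighbors of a center are pairwise adjacent, so it may be assumed that every center is unused or is a branch set by itself. Keep a spanning tree of each branch set and one edge for each edge of $M$.

If a center is a branch set, then it uses all three of its edges, since $M$ has minimum degree at least three. As $M$ is triangle-free, no edge of its triangle is kept. If a center is unused, then at most two edges of its triangle are kept. They have a common end, and can be replaced by adding the center to the branch set of that end. Thus, $M$ is a minor of $G$, a contradiction. *End of Claim.*

For a non-root vertex $z$, the set $E_z$ has terminal set $\sigma(z)$, which forms one class. The same holds for a union of such sets over siblings with a common triple $\sigma$. The polytope of this union is computed by Lemma 6. It is described by
$$b(\sigma)=0,\qquad -g(\sigma-\{v\})\le b_v\le g(\{v\})\quad(v\in\sigma).$$
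These are exactly the supplies of a three-edge star with the displayed bounds as its capacities.

Process the tree from the bottom up. In $H_y$, give the own edges of $y$ their capacities from $G$, and give the other torso edges capacity zero. For each triple other than $\sigma(y)$, give the star at its center the capacities just described. Let $F_y$ be $E(H_y)$ minus the star of $\sigma(y)$, or minus $e$ if $y$ is the root.

The flows on $F_y$ have the same supplies as the flows on the corresponding part of $G$. That part is $E_y$ without the sets $E_z$ of children having $\sigma(z)=\sigma(y)$, and without $e$ at the root. The omitted children are added by Lemma 6. In the second phase, the flows on the stars give the supplies to be requested from the children. Thus, it suffices to solve each $F_y$ in time linear in the size of $H_y$.

(IV) *The almost 4-connected case*

By the Claim, Proposition 1 gives a partition tree of $E(H_y)$. Remove the at most three edges outside $F_y$ from all its sets. The result is a partition tree of $F_y$ of bounded width whose leaves have bounded genus.

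Since $H_y$ has no $J_h$ minor, every leaf is jump-free. Proposition 2 solves the leaves in linear total time, and Lemma 6 then solves $F_y$. □

## 6. Consequences

A class closed under rooted minors that omits one rooted graph of each kind satisfies the hypothesis of Theorem 5. This gives the following.

COROLLARY 1. *Let $\mathcal C$ be a class of rooted graphs closed under rooted minors. The maximum-flow problem can be solved in linear time on $\mathcal C$, unless $\mathcal C$ contains every $(G,e)$ with $G\backslash e$ planar or every $(G,e)$ with $G/e$ planar.* □

No lower bound is claimed for the two exceptional families. However, a linear-time algorithm for any further class of this kind would give one for the general planar problem or for the boundary-to-boundary problem.

COROLLARY 2. *The maximum-flow problem $(G,e,u)$ can be solved in linear time in each of the following cases, where $G$ includes the return edge.*

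*(a) $G$ has no $K_{3,3}$ minor containing $e$, or $G$ has no $K_5$ minor containing $e$.*

*(b) $G$ embeds in the projective plane.*

*(c) $G$ excludes as a minor a fixed graph that can be drawn with one crossing.*

*Proof.* For (a), deleting or contracting any edge of $K_{3,3}$ or $K_5$ gives a planar graph.

For (b), form $M_1$ from two copies of $K_5$ minus an edge by matching their degree-three nodes with two new edges, one of which is $f_1$. Form $M_2$ from $K_{3,5}$ by adding an edge $f_2$ between two nodes of degree five. These graphs have as minors the 2-sum of two copies of $K_5$ and the graph $K_{3,5}$, respectively. Neither of those embeds in the projective plane.

For (c), let $M_1$ be the excluded graph, rooted at one of the two crossing edges. Form $M_2$ by subdividing both crossing edges and joining the two new nodes by $f_2$. □
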